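# Efficient Block Empirical Likelihood for Longitudinal Probit Single-Index Models with Subject Effects: A Transition at $(\log n)^{1/3}$ Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal binary outcomes are often modelled with an unrestricted effect for each subject. When the number of visits $m$ grows with the number of subjects $n$, the usual efficiency benchmark is the information left after profiling out one intercept per subject. We show that, in the probit partially linear single-index model with a continuous index, this benchmark becomes attainable at $m=(\log n)^{1/3}$, up to a power of $\log\log n$. Below this threshold we determine the exact efficiency bound. It is the bound of a larger model in which each subject also has an unknown guessing rate and an unknown lapse rate, although the true model contains neither. The two bounds always differ, and their ratio can be arbitrarily large. We construct block empirical likelihoods that attain each bound in its regime and have chi-square limits.

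## 1 Introduction

Repeated measurements on a subject usually share a latent tendency, which may be related to the subject's covariates. Generalized partially linear single-index models (GPLSIMs; Carroll et al., 1997) describe covariate effects through a linear term and an unknown function of one index. For the marginal version of this model, Zhang et al. (2026) combine spline profiling with block empirical likelihood (BEL; Owen, 2001; You et al., 2006). Their theory assumes a bounded number $m$ of visits, and the first two extensions they propose are a growing $m$ and random-effect structures. These extensions are linked, because the length of the record governs what can be learned when subject effects are unrestricted.

This is the incidental parameter problem of Neyman and Scott (1948). For the logit link, conditioning removes the effects (Andersen, 1970). Chamberlain (2010) showed that the logit is exceptional in two-period panels, and Davezies et al. (2023) found further links with exact moment conditions in longer ones. Bonhomme (2012) gave a general method for finding such conditions. Dhaene and Weidner (2023) extended it to approximate conditions, with the probit as their main example. Beyhum et al. (2026) developed a related method for average effects.

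When $m$ grows as a power of $n$, one can use projected scores (Li et al., 2003) or bias corrections (Hahn and Newey, 2004; Dhaene and Jochmans, 2015). The higher-order orthogonalization of Bonhomme et al. (2024) allows $n=o(m^k)$ for any fixed $k$. The benchmark in this literature is the classical information, denoted here by $S_1$, which treats each intercept as a single nuisance parameter.

In this paper we ask how much information is available when $m$ grows more slowly. For the probit GPLSIM the answer involves a second matrix $S_3$, with $S_3\preceq S_1$ and $S_3\ne S_1$. For an absolute constant $A$, we prove the following.

| Number of visits | Smallest limiting covariance of $\sqrt{nm}(\hat\theta-\theta)$ among regular estimators |
|---|---|
| $(\log\log n)^A\le m\ll(\log n/\log\log n)^{1/3}$ | $S_3^{-1}$ |
| $(\log n)^{1/3}(\log\log n)^A\le m=n^{o(1)}$ | $S_1^{-1}$ |

In both regimes the optimum is attained by a BEL with a Wilks limit. To our knowledge, neither the bound $S_3$ nor the threshold has appeared before. The lower bound rests on a rigidity property of products of normal distribution functions in the complex plane. The upper bounds follow the principle of approximate functional differencing, and use the continuity of the index to reduce the bias below $n^{-1}$.

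Section 2 gives the model and the estimating equations, and Section 3 gives the algorithm. Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Longitudinal GPLSIM with Subject Effects

For subjects $i\le n$ and visits $j\le m$ we observe $Y_{ij}\in\{0,1\}$ and $w_{ij}=(x_{ij},z_{ij})$, with $x_{ij}\in\mathbb R^p$ and $z_{ij}$ in the unit ball of $\mathbb R^q$. Write $w_i=(w_{ij})_{j\le m}$. Let $\Phi$ and $\phi$ be the normal distribution function and density, and let $\sigma^2=\Phi(1-\Phi)$. The model is
$$
P(Y_{ij}=1\mid w_i,b_i)=\Phi\{\xi(w_{ij})+b_i\},\qquad \xi(w)=x^\top\beta+\eta(z^\top\alpha),\tag{1}
$$
where $b_i\in[-\bar b,\bar b]$ is unobserved. As in Zhang et al. (2026), we write $\alpha=(\sqrt{1-|\varphi|^2},\varphi^\top)^\top$ and $\theta=(\beta^\top,\varphi^\top)^\top\in\mathbb R^d$. Put $\dot\xi=\partial\xi/\partial\theta$.

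A function of $z$ is *centred* if it has mean zero under the uniform law on the ball. We take $\eta(z^\top\alpha)$ to be centred, so that $\xi$ belongs to
$$
\mathcal A=\{x^\top a+h(z): h\in L^2\text{ centred}\},\qquad \|x^\top a+h\|^2=|a|^2+\|h\|_2^2 .
$$
The parameter class $\mathcal F\subset\mathcal A$ and the smoothness $s$ of $\eta$ are specified in Section 4.1.

Each subject draws its covariates from its own law $Q_i$. Let $\xi_0$ be the limiting predictor and let $(Q,b)$ have the limiting law of $(Q_i,b_i)$. Set
$$
\mathcal K_1=\operatorname{span}\{\phi\},\qquad \mathcal K_3=\operatorname{span}\{\phi,\Phi,1-\Phi\}.
$$
For $r\in\{1,3\}$ define the quadratic form $I_r$ and the matrix $S_r$ by
$$
I_r(f)=E\min_{k\in\mathcal K_r}\int\frac{\{\phi(\xi_0+b)f-k(\xi_0+b)\}^2}{\sigma^2(\xi_0+b)}\,dQ,
\qquad
t^\top S_rt=\inf_h I_r\{\dot\xi_0^\top t-h(z^\top\alpha_0)\}.\tag{2}
$$
We write $I_r(f,g)$ for the associated bilinear form. The matrix $S_1$ is the classical information. The matrix $S_3$ is what the classical calculation gives for the success probability $g_i+(1-g_i-l_i)\Phi(\xi+b_i)$ at $g_i=l_i=0$. Here $g_i$ and $l_i$ are guessing and lapse rates, as in item response theory (Barton and Lord, 1981).

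### 2.2 Removing the Subject Effect

Fix $r$, a working predictor $f\in\mathcal F$ and one subject. Put $v_j=f(w_j)$ and $L=\lceil\log\log n\rceil$. Divide the visits into auxiliary folds $F_0,\dots,F_3$ of size $\lfloor m/L\rfloor$ and a main fold $F$. Let $\hat b\in[-\bar b,\bar b]$ minimize $|\sum_{j\in F_0}\{Y_j-\Phi(v_j+b)\}|$. With $u_j=v_j+\hat b$ and $h=b-\hat b$, define
$$
A_j(b)=
\begin{cases}
\displaystyle\int_0^1\{\phi(u_j+th)-\phi(u_j)\}\,dt,& r=1,\\[2mm]
\displaystyle e^{-h^2/2}\int_0^{u_j}\!\!\int_0^1\lambda\phi(\lambda)(1-e^{-t\lambda h})\,dt\,d\lambda,& r=3.
\end{cases}
$$
Then $A_j(\hat b)=0$, and
$$
\Phi(v_j+b)-\Phi(u_j)-hA_j(b)=k_h(u_j)\tag{3}
$$
for a function $k_h\in\mathcal K_r$ that does not depend on $j$. For $r=1$ we have $k_h=h\phi$. For $r=3$, expand $e^{-\lambda h}$ to first order in $\Phi(u+h)=\Phi(h)+e^{-h^2/2}\int_0^ue^{-\lambda h}\phi(\lambda)\,d\lambda$.

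For designs $v$ that we call admissible, Lemma 3 constructs statistics $T_l[g]$ from $\hat b$ and the responses in $F_l$, $l=1,2,3$. Their means are $W(b)g(b)+O(n^{-2})$ for a common function $W$. Define
$$
R_j=\{Y_j-\Phi(u_j)\}T_1[1]T_2[1]-T_1[b-\hat b]\,T_2[A_j],\qquad j\in F.
$$
Let $\Pi$ project $\mathbb R^F$ onto the orthogonal complement of $\{(k(u_j)/\sigma(u_j))_j:k\in\mathcal K_r\}$. Set
$$
\Gamma=\operatorname{diag}\{\phi(u)/\sigma(u)\}\,\Pi\,\operatorname{diag}\{1/\sigma(u)\},\qquad \Lambda=\Gamma\operatorname{diag}\{\phi(u)\},
$$
padded with zeros outside $F$. The residual vector $\psi$ and the Jacobian statistic $J$ are
$$
\psi=T_3[1]\,\Gamma R,\qquad
J_{\cdot j}=T_3[\phi(v_j+\cdot)]\;\Gamma\big(R|_{Y_j=1}-R|_{Y_j=0}\big)\quad(j\in F\cup F_1\cup F_2).\tag{4}
$$
The other columns of $J$ are zero. For an inadmissible design, $\psi$, $J$ and $\Lambda$ are set to zero.

### 2.3 Sieve Approximation and Profile Estimating Equations

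Let $\tilde\xi$ be a pilot estimator with components $\tilde\theta,\tilde\alpha,\tilde\eta$, and compute $(\psi_i,J_i)$ with $f=\tilde\xi$. Let $\mathbf B(z^\top\tilde\alpha)$ be an orthonormal basis of the centred splines of order $s$ with $K=\lceil n^{2/(3s)}\rceil$ equal knot intervals on $[-1,1]$. Let $D_i$ and $B_i$ have rows $\dot{\tilde\xi}(w_{ij})^\top$ and $\mathbf B(z_{ij}^\top\tilde\alpha)^\top$. For each $\theta$, let $\hat\gamma(\theta)$ solve the linear equation
$$
\sum_iB_i^\top\big[\psi_i-J_i\{D_i(\theta-\tilde\theta)+B_i\gamma\}\big]=0 .
$$
Let $\hat G_i=D_i-B_i\hat C$, where $\hat C$ solves $\sum_i\hat G_i^\top J_iB_i=0$. The subject-level estimating function is
$$
g_i(\theta)=\hat G_i^\top\big[\psi_i-J_i\{D_i(\theta-\tilde\theta)+B_i\hat\gamma(\theta)\}\big],\tag{5}
$$
and $\hat\theta$ is the root of the affine equation $\sum_ig_i(\theta)=0$.

### 2.4 Block Empirical Likelihood for $\theta$

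With subjects as blocks, the BEL statistic in dual form is
$$
\ell(\theta)=2\sup_\lambda\sum_i\log\{1+\lambda^\top g_i(\theta)\}.
$$
A confidence region consists of all $\theta$ for which $\ell(\theta)$ is below a quantile of $\chi^2_d$.

## 3 Algorithm

Steps 1 and 2 use the first $\lceil n/\log n\rceil$ subjects, and Step 3 uses the rest. Put $\varepsilon_n=n^{-s/(2s+1)}$, and let $\mathcal N\subset\mathcal F$ be a smallest $\varepsilon_n$-net in the supremum norm.

1. **Initial fit.** Let $\check\xi$ minimize $\sum_i\min_{|b|\le\bar b}\sum_j[Y_{ij}-\Phi\{f(w_{ij})+b\}]^2$ over $f\in\mathcal F$.

2. **Pilot.** For $f,f'\in\mathcal N$, let $\mathcal M(f,f')$ be the average over subjects of
$$
\frac{(f'-f)(w_i)^\top\psi_i(f)}{m\|f'-f\|}
$$
if $\|f'-f\|\ge\varepsilon_n$, and zero otherwise. Let $\tilde\xi$ minimize $\max_{f'}\mathcal M(f,f')$ over those $f\in\mathcal N$ with $\|f-\check\xi\|_\infty\le m^{-1/7}$.

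3. **Inference.** Compute (4) and (5), and report $\hat\theta$ and $\ell(\theta)$.

Step 2 is an estimator built from pairwise tests, in the manner of Birgé (1983).

## 4 Asymptotic Theory

### 4.1 Assumptions

**Assumption 1 (Sampling).** For each $n$, subjects are independent and identically distributed. Given $Q_i$, the covariates $w_{i1},\dots,w_{im}$ are independent with law $Q_i$, and $c\le dQ_i/dQ_0\le C$. Here $Q_0$ is the product of a compactly supported law for $x$ with nonsingular covariance and the uniform law for $z$. Given $(Q_i,w_i,b_i)$, the responses are independent and follow (1).

**Assumption 2 (Subject effects).** The bound $\bar b$ is known. The law of $b_i$ given $(Q_i,w_i)$ is arbitrary and may change with $n$. There is a variable $b_i^\circ$ such that $(Q_i,b_i^\circ)$ has a fixed law and $b_i-b_i^\circ\to0$ in probability.

**Assumption 3 (Predictor).** The class $\mathcal F$ is given by $|\beta|\le C_0$, $|\varphi|\le1-1/C_0$ and $\|\eta\|_{C^s[-1,1]}\le C_0$, for a known $C_0$ and an integer $s\ge q+5$. The true predictor $\xi_n\in\mathcal F$, with parameter $\theta_n$, converges uniformly to $\xi_0$. The limit satisfies the three inequalities strictly, $\beta_0\ne0$, and $\eta_0$ is not constant.

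**Assumption 4 (Visits).** $m\to\infty$ and $\log m=o(\log n)$.

**Assumption 5 (Base model).** Here $\xi_n=\xi_0$ and $b_i=b_i^\circ$, with $|b_i|\le\bar b-c$. Given $Q_i$, the effect $b_i$ is independent of $w_i$, and its law dominates $c$ times Lebesgue measure on a fixed interval $\mathcal I$.

Assumptions 1 and 2 let the subject effect depend both on the covariate law and on the realized covariates. The variable $b_i^\circ$ only ensures that the information converges. Allowing the truth to vary with $n$ makes the limit theorems locally uniform. Assumption 5 describes the point at which the efficiency bound is computed, and it is not needed for validity.

An estimator is *regular* if $\sqrt{nm}(\hat\theta-\theta_n)$ has the same limit law along all sequences that are contiguous to the base model and satisfy Assumptions 1–4 with the same limits.

### 4.2 Main Results

**Theorem 1 (Efficiency bound).** *Let Assumptions 1–5 hold. Take $r=1$, or take $r=3$ and suppose that $m^3\log m=o(\log n)$.*

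*(a) The limit law of every regular estimator has covariance at least $S_r^{-1}$.*

*(b) Let $t\in\mathbb R^d$ and $\epsilon>0$. There is a sequence satisfying Assumptions 1–4, with $\theta_n=\theta_0+t/\sqrt{nm}$, against which every test of asymptotic level $a$ under the base model has limiting power at most $\Phi\{\Phi^{-1}(a)+(t^\top S_rt+\epsilon)^{1/2}\}$.*

**Remark 1.** The case $r=1$ is classical. In the case $r=3$, the proof changes the density of $b_i$ given the covariates by only $n^{-1/2+o(1)}$. This small change imitates subject-specific guessing and lapse rates.

**Theorem 2 (Asymptotic normality and Wilks phenomenon).** *There is an absolute constant $A$ with the following property. Let Assumptions 1–4 hold, and suppose that*
$$
r=3,\ \ m\ge(\log\log n)^A,\qquad\text{or}\qquad r=1,\ \ m\ge(\log n)^{1/3}(\log\log n)^A .
$$
*Then $S_r$ is positive definite, and*
$$
\sqrt{nm}(\hat\theta-\theta_n)\Rightarrow N(0,S_r^{-1}),\qquad \ell(\theta_n)\Rightarrow\chi^2_d .
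$$
*Moreover, $\ell(\theta)=nm(\theta-\hat\theta)^\top S_r(\theta-\hat\theta)+o_P(1)$ uniformly over $|\theta-\theta_n|\le C/\sqrt{nm}$, for every fixed $C$.*

**Remark 2.** The estimator is regular, so Theorems 1 and 2 prove the table in the Introduction. The version with $r=3$ is valid on both sides of the threshold and in the gap between the two regimes.

**Theorem 3 (Strict loss of information).** *Let Assumptions 1–5 hold, and let $t=(\beta_0^\top,0)^\top$. Then $t^\top S_3t<t^\top S_1t$. If $\xi_0=\epsilon\xi_1$, with $\xi_1$ and the law of $(Q,b)$ fixed, then $t^\top S_3t/t^\top S_1t=O(\epsilon^4)$ as $\epsilon\to0$.*

**Remark 3.** The transition therefore occurs in every base model. For weak predictors, the optimal variance of some contrast below the threshold exceeds the classical variance by a factor of at least $c\epsilon^{-4}$.

## 5 Conclusion

With unrestricted subject effects, the information per visit in the probit GPLSIM takes two different values, separated by a threshold at about $(\log n)^{1/3}$ visits. Subject-level empirical likelihood attains both values and keeps its chi-square calibration.

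The results describe what is possible in principle. Our constant $A$ is large, and we do not claim that the algorithm is practical. The threshold is located only up to a power of $\log\log n$, and the bound inside that window remains open. So do the cases of unbounded effects, serially dependent latent errors and other links.

## Appendix A Proofs

Throughout, $n$ is large, $c$ and $C$ are generic positive constants, and a real $b$ ranges over $[-\bar b,\bar b]$. Exponents of $L$ are absolute constants. We write $E_\vartheta$ for expectation under independent responses with means $\Phi(\vartheta_j)$, and $\|a\|_m^2=m^{-1}\sum_ja_j^2$. Put
$$
e_{k,\lambda}(b)=e^{-kb^2/2-\lambda b},\qquad \mathcal L\nu(b)=\int e^{-bx}\nu(x)\,dx,\qquad \hat\nu(\omega)=\mathcal L\nu(\mathrm i\omega).
$$
When an object is specified by closed convex constraints, we take the solution of least Euclidean or $L^2$ norm. This choice is measurable.

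For $f,f'\in\mathcal F$, the Gagliardo–Nirenberg inequality on the ball gives
$$
\|f-f'\|_{C^1}\le C\|f-f'\|^{(s-1)/(s+q/2)},\tag{A.1}
$$
and the exponent exceeds $2/3$. There is also a fixed interval $\mathcal V$ such that, for $f\in\mathcal F$ near $\xi_0$,
$$
\text{the law of }f(w)\text{ under }Q_i\text{ dominates }c\text{ times Lebesgue measure on }\mathcal V.\tag{A.2}
$$
To see this, restrict $x$ to a small neighbourhood of a support point, and restrict $z$ to a small cylinder with axis $\alpha_0$ on which $\eta_0'\ne0$. Then change variables along the axis, using (A.1).

### A.1 Auxiliary Lemmas

Let $\rho$ be the density of a sum of $2L$ independent uniform variables on $[-L^{-4},L^{-4}]$, and put $y_\kappa=e_{L,\kappa}\mathcal L\rho$. A group of $L^{102}$ visits is *$\kappa$-good* if, for every $k\in\{-1,0,1\}$ and $|\lambda|\le1$, some statistic $U_{k,\lambda}$ of its responses satisfies
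$$
|E_{v+b}U_{k,\lambda}-y_\kappa(b)e_{k,\lambda}(b)|\le n^{-5},\qquad E_{v+b}U_{k,\lambda}^2\le L^{18}y_\kappa(b)^2\qquad\text{for all }b.\tag{A.3}
$$

**Lemma 1 (One group of visits).** *Let the $v_j$ be independent with a common law satisfying (A.2). Let $v^\circ$ be the midpoint of $\mathcal V$ and $\kappa=\lfloor Lv^\circ\rfloor$. Then a group is $\kappa$-good with probability $1-o(1)$.*

*Proof.* Represent the law of $v_j$ as a mixture with a uniform component on $\mathcal V$. With probability $1-o(1)$, at least $5L^{101}$ visits come from that component. We use only these visits, which is allowed because (A.3) asserts only existence.

Put $\epsilon=1/L$ and $L'=L+k$. Write $\kappa+\lambda=L's_0+\lambda'$, with $L's_0\in\epsilon\mathbb Z$ and $|\lambda'|\le\epsilon$. Then $s_0\to v^\circ$, and there are $O(L)$ pairs $(L',s_0)$. It suffices to treat one pair with failure probability $o(1/L)$. Label visits by $t=v-s_0$, and put $\phi_0(t)=\phi(s_0+t)$. Then
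$$
E_{v+b}(Y_t-Y_{t'})=e_{1,s_0}(b)\int_{t'}^te^{-bx}\phi_0(x)\,dx .
$$

*Step 1: a discretization operator.* Let $\rho_1=1_{[-2\epsilon,8\epsilon]}*\rho$, and let $\rho_l=\rho$ for $2\le l\le L'$. Their convolution equals one on $[-\epsilon,7\epsilon]$. Give each index $l$ its own $L^{100}$ uniform points, and let $\mathrm{Av}_l$ be $|\mathcal V|$ times the average over them. From a further $L^{100}$ points choose a reference point $t_l^\circ$, with $t_1^\circ\in[-4\epsilon,-3\epsilon]$ and $t_l^\circ\in[-\epsilon^2,-\epsilon^2/2]$ for $l\ge2$. This is possible with probability $1-O(e^{-L})$.

For $g\in C^{L'}$ supported in $[-\epsilon,7\epsilon]$, define
$$
K_g(t)=(-1)^{L'}\partial_1\cdots\partial_{L'}\Big\{g\Big(\sum_lt_l\Big)\prod_l\frac{\rho_l(t_l)}{\phi_0(t_l)}\Big\},
$$
$$
\Psi^+g=\mathrm{Av}_1\cdots\mathrm{Av}_{L'}\,K_g(t)\prod_l(Y_{t_l}-Y_{t_l^\circ}),\qquad
\mathcal T^+g=\mathrm{Av}_1\cdots\mathrm{Av}_{L'}\,K_g(t)\mathop{\ast}_l\big(\phi_01_{[t_l^\circ,t_l]}\big).
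$$
If $K_g(t)\ne0$, then $t_l\ge t_l^\circ$ for all $l$ and $\sum_lt_l\in\operatorname{supp}g$. Hence
$$
E_{v+b}\Psi^+g=e_{1,s_0}(b)^{L'}\,\mathcal L\mathcal T^+g(b),\qquad \operatorname{supp}\mathcal T^+g\subset[-5\epsilon,\max\operatorname{supp}g].\tag{A.4}
$$
The mirror construction, with fresh points and references on the right, gives $\Psi^-$ and $\mathcal T^-$ for $g$ supported in $[-7\epsilon,\epsilon]$. The estimates below apply to it as well.

*Step 2: Fourier estimates.* Let $\varpi(\omega)=1+|\omega|/L^6$ and $\|g\|_*=\int|\hat g|\varpi^{L'}$. Since $\hat\rho(\omega)=\operatorname{sinc}^{2L}(\omega/L^4)$, we have $\|\rho\|_*\le CL^4$. Also $|\hat\rho_l|\varpi\le1+2L^{-2}$ on $|\omega|\le2L^4$, and $|\hat\rho_l|\varpi\le2^{1-2L}$ elsewhere.

Put $c_l(t,\omega')=-\partial_t\{\rho_l(t)e^{\mathrm i\omega't}/\phi_0(t)\}$ and
$$
Z_l(\omega')=\mathrm{Av}_l\,c_l(t,\omega')(Y_t-Y_{t_l^\circ}),\qquad
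k_l(\omega,\omega')=\frac{\varpi(\omega)}{\varpi(\omega')}\mathrm{Av}_l\,c_l(t,\omega')\int_{t_l^\circ}^t\phi_0(x)e^{-\mathrm i\omega x}dx .
$$
By Fourier inversion, $\Psi^+g=(2\pi)^{-1}\int\hat g\prod_lZ_l$, and the map $\varpi^{L'}\hat g\mapsto\varpi^{L'}\widehat{\mathcal T^+g}$ has kernel $(2\pi)^{-1}\prod_lk_l$.

Integration by parts gives three means over the uniform points:

- $k_l$ has mean $\bar k_l=\hat\rho_l(\omega-\omega')\varpi(\omega)/\varpi(\omega')$;
- $\mathrm{Av}_lc_l$ has mean zero;
- $\mathrm{Av}_lc_l\Phi(s_0+t+b)$ has mean $e_{1,s_0}(b)\mathcal L\rho_l(b-\mathrm i\omega')$.

The kernel $(2\pi)^{-1}\prod_l\bar k_l$ represents multiplication by $\rho_1*\cdots*\rho_{L'}$, which leaves $g$ unchanged.

Divide the last two averages by $\varpi(\omega')$. All summands are then bounded by $L^{15}$, because $|c_l|\le CL^8(1+|\omega'|)$ and the integral in $k_l$ is at most $C/(1+|\omega|)$. They are also Lipschitz in $(\omega,\omega',b)$ with constant $L^C$.

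Let $R=L^{20L}$, and apply Hoeffding's inequality on a grid of size $e^{O(L\log L)}$. With probability $1-O(e^{-L})$, all these averages are within $L^{-30}$ of their means for all $b$ and all $|\omega|,|\omega'|\le R$. In that range, using $\varpi(\omega)/\varpi(\omega')\le\varpi(\omega-\omega')$,
$$
\Big|\prod_lk_l-\prod_l\bar k_l\Big|\le
\begin{cases}CL^{-29},&|\omega-\omega'|\le2L^4,\\ L^{-25L},&\text{otherwise},\end{cases}
\qquad \|Z_l(\omega')\|_2\le(1+C\epsilon)e_{1,s_0}(b)\varpi(\omega').\tag{A.5}
$$
The second bound also uses that $\mathrm{Av}_lc_l(Y_t-EY_t)$ has standard deviation at most $L^{-35}\varpi(\omega')$. At all frequencies, the left sides of (A.5) are at most $L^{16L}$ and $L^{15}\varpi(\omega')$, respectively.

*Step 3: iteration.* Let $N=\lceil10\log n\rceil$, and define $\chi$ by
$$
\hat\chi(\omega)=1-\{1-\operatorname{sinc}^2(\omega/N^3)\}^N .
$$
Then $\chi$ is supported in $[-2N^{-2},2N^{-2}]$, $0\le\hat\chi\le\min(1,N^7/\omega^2)$, and $|\mathcal L\chi(b)-1|\le n^{-10}$. Since $N^7\le L^L$, the factors $\hat\chi$ make frequencies beyond $R$ negligible in (A.5). Integrating (A.5), and using the independence of the $Z_l$, we obtain
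$$
\|\chi*(1-\mathcal T^\pm)(\chi*g)\|_*\le L^{-20}\|g\|_*,\qquad
\|\Psi^\pm(\chi*g)\|_2\le Ce_{1,s_0}(b)^{L'}\|g\|_*,\tag{A.6}
$$
whenever $\chi*g$ has the required support.

Let $\pi^+=1_{[0,7\epsilon]}*\rho$, and let $\pi^-$ be its reflection. Then $\pi^++\pi^-=1$ on $[-6\epsilon,6\epsilon]$, and $\|\pi^\pm g\|_*\le CL^4\|g\|_*$. Start from $\nu_0=\rho(\cdot-\lambda')$, and for $0\le i<N$ put
$$
g_i^\pm=\chi*(\pi^\pm\nu_i),\qquad \nu_{i+1}=\sum_\pm\chi*(1-\mathcal T^\pm)g_i^\pm .
$$
By (A.4) and induction, $\nu_i$ is supported in $|x|\le5\epsilon+4iN^{-2}\le6\epsilon$. By (A.6), $\|\nu_i\|_*\le2^{-i}CL^4$. Taking transforms,
$$
\sum_\pm\mathcal L\mathcal T^\pm g_i^\pm=\mathcal L\chi\cdot\mathcal L\nu_i-\mathcal L\nu_{i+1}/\mathcal L\chi .
$$
Since $|\mathcal L\nu_i|\le C\|\nu_i\|_*$, the sum over $i$ is $\mathcal L\nu_0+O(n^{-6})$. Finally, $e_{1,s_0}^{L'}\mathcal L\nu_0=y_\kappa e_{k,\lambda}$ and $e_{1,s_0}^{L'}\le Cy_\kappa\le e^{CL}$. Hence $U_{k,\lambda}=\sum_{i,\pm}\Psi^\pm g_i^\pm$ satisfies (A.3). ∎

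The next lemma produces fractional powers of $e^{-b^2/2}$ from integer powers. It is the source of the exponent $1/3$ in Theorem 2.

**Lemma 2 (Fractional powers).** *Let $\Xi(b)=\{\sinh(b/M)/(b/M)\}^{72M^2}$, and fix $C_1>1$. For large $M$ and every $k\in[0,1]$ there are functions $\nu_l$, $|l|\le M$, supported in $[-72M,72M]$, such that*
$$
\Big|\Xi e_{k,0}-\sum_le_{8l,0}\,\mathcal L\nu_l\Big|\le e^{-3M^3}\ \text{ on }[-\bar b,\bar b],\qquad
\sum_l\int C_1^{8|l|+|\lambda|}|\nu_l(\lambda)|\,d\lambda\le C .
$$
*The functions $\Xi(b)$ and $b\,\Xi(b)$ have exact representations of this kind, with the single term $l=0$.*

*Proof.* We may assume $k>0$. Put $N=M^2$, $a=k/8$ and $\Omega(w)=\prod_{|l|\le M}(w-l)$. The residue theorem gives Hermite's interpolation formula
$$
e^{a\zeta}-\sum_{|l|\le M}e^{l\zeta}p_l(\zeta)=\frac1{2\pi\mathrm i}\oint_{|w|=8M}\Big\{\frac{\Omega(a)}{\Omega(w)}\Big\}^N\frac{e^{w\zeta}}{w-a}\,dw .
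$$
Here $-e^{l\zeta}p_l(\zeta)$ is the residue at $l$, and $\deg p_l<N$. On the contour, $|\Omega(a)/\Omega(w)|\le7^{-2M}$. For $\zeta=-4b^2$, the right side times $\Xi(b)$ is therefore at most $e^{-3M^3}$.

Consider the circle $|w-l|=1/2$. Pair the nodes at equal distance $i\le M-|l|$ from $l$. Pair the remaining nodes at distances $i$ and $i+|l|$, for $M-|l|<i\le M$. This gives
$$
|\Omega(w)|\ge\tfrac12\prod_{i\le M}(i^2-\tfrac14)\ge(M!)^2/\pi,
$$
whereas $|\Omega(a)|\le(M!)^2/8$. Integrating over these circles yields $|p_l(\zeta)|\le a_le^{|\zeta|}$, with $a_0=3$ and $a_l=2^{1-N}$ for $l\ne0$. For $l=0$ the circle also encloses $a$, which contributes $e^{a\zeta}$. The degree bound and the maximum principle outside $|\zeta|=N$ then give $|p_l(\zeta)|\le a_l(1+e|\zeta|/N)^N$.

For $|x|\le1$ we have $\sinh^2x\le x^2(1+x^2)$, and for real $t$ we have $\sin^2t\le t^2/(1+t^2/3)$. Together these imply
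$$
\left|\frac{\sinh(x+\mathrm it)}{x+\mathrm it}\right|^2\le\frac{1+x^2}{1+t^2/3}.
$$
Thus, for $b=x+\mathrm i\omega$ with $|x|\le M$,
$$
|\Xi(b)p_l(-4b^2)|\le a_le^{47x^2}\Big(1+\frac{\omega^2}{3N}\Big)^{33N-36N}\le a_le^{47x^2}(1+\omega^2/3)^{-3}.
$$
The function $\Xi$ is the transform of a density on $[-72M,72M]$. So $\Xi(b)p_l(-4b^2)=\mathcal L\nu_l(b)$ for some $\nu_l$ with the same support. Fourier inversion on the lines $x=\pm(1+\log C_1)$ gives $|\nu_l(\lambda)|\le Ca_l(eC_1)^{-|\lambda|}$, and $\sum_la_lC_1^{8|l|}\le C$. The same inversion applies to $\Xi$ and $b\,\Xi$. ∎

From now on, let $M=\lceil(\log n)^{1/3}\rceil$ if $r=1$, and $M=L$ if $r=3$. Lemmas 3–6 assume the conditions of Theorem 2, so $m\ge ML^{A-2}$. Cut $F_1,F_2,F_3$ into groups of $L^{102}$ visits. The design $v$ is *admissible* if, for some integer $|\kappa|\le L^2$, at least half of the groups in each of these folds are $\kappa$-good. We use the smallest such $\kappa$.

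**Lemma 3 (Auxiliary statistics).** *Fix an admissible $v$ and a value of $\hat b$. Let $g(b)$ be any of $1$, $b-\hat b$, $A_j(b)$ and $\phi(v_j+b)$. There are statistics $T[g]$ on each of $F_1,F_2,F_3$, a function $W$ with $W(\hat b)=1$, and an absolute constant $C_2$ such that*
$$
|E_{v+b}T[g]-W(b)g(b)|\le n^{-2},\qquad |T[g]|+|W(b)|\le\exp(ML^{C_2})=n^{o(1)},
$$
*and $\operatorname{sd}_\vartheta T[g]\le L^{C_2}m^{-1/2}$ whenever $\|\vartheta-u\|_\infty\le L^{-C_2}$.*

*Proof.* On each good group put $V_{k,\lambda}=U_{k,\lambda}/y_\kappa(\hat b)$, and let $y=y_\kappa(b)/y_\kappa(\hat b)$. By (A.3), $E_{v+b}V_{k,\lambda}=y\,e_{k,\lambda}(b)+O(n^{-4})$ and $E_uV_{k,\lambda}^2\le L^{18}$. Every outcome of a group has probability at least $c^{L^{102}}$, so $|V_{k,\lambda}|\le\exp(L^{103})$.

Suppose that $\|\vartheta-u\|_\infty\le L^{-112}$. The likelihood ratio of $\vartheta$ to $u$ on a group is then $1+O(L^{-10})$. Hence $E_\vartheta V_{k,\lambda}=e_{k,\lambda}(\hat b)+o(1)$ and $E_\vartheta V_{k,\lambda}^2\le2L^{18}$. Split the good groups of a fold into $N\le80ML$ parts of equal size, discarding any remainder. The average $\bar V$ over one part has variance at most $CL^{121}N/m=o(1)$. In particular, $\|\bar V_{0,0}-1\|_2\le1/8$ and $\|\bar V_{k,\lambda}\|_2\le C$.

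The polynomial $W_0(y)=\{1-(1-y)^L\}^{80M}$ is divisible by $y^{80M}$, equals one at $y=1$, and is bounded by $2$ on $|y-1|\le1/2$. Let $k$ be an integer and $\lambda$ a real number with $l=\max(1,|k|,\lceil|\lambda|\rceil)\le80M$. By Cauchy's estimates,
$$
W_0(y)y^{-l}=\sum_{i\le80ML-l}f_i\,(y-1)^i,\qquad |f_i|\le2^{l+i+1}.
$$
Write $k=k_1+\dots+k_l$ with $k_a\in\{-1,0,1\}$, and define
$$
T_{k,\lambda}=\sum_if_i\prod_{a\le i}\big(\bar V^{(a)}_{0,0}-1\big)\prod_{a\le l}\bar V^{(i+a)}_{k_a,\lambda/l},
$$
where the $i$th term uses a split into $i+l$ parts. The factors within a term are independent. Therefore
$$
E_{v+b}T_{k,\lambda}=W_0(y)e_{k,\lambda}(b)+O(n^{-3}),\qquad |T_{k,\lambda}|\le\exp(ML^{105}).
$$
The standard deviation of a product of independent factors is at most the sum, over the factors, of that factor's standard deviation times the $L^2$ norms of the others. So
$$
\operatorname{sd}_\vartheta T_{k,\lambda}\le L^{61}m^{-1/2}\sum_i2^{l+i+1}(i+l)^{3/2}8^{1-i}C^l\le C_1^{\,l}L^{61}m^{-1/2}
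$$
for a constant $C_1$ that does not depend on $n$.

Set $W(b)=W_0(y)\Xi(b)/\Xi(\hat b)$. Apart from $b-\hat b$, each $g$ is an integral of functions $e_{k,\lambda}$, $|\lambda|\le C$, against a signed measure of bounded mass. Here $k\in[0,1]$ if $r=1$, and $k\in\{0,1\}$ if $r=3$. By Lemma 2, $\Xi g/\Xi(\hat b)$ is in every case an integral of functions $e_{k,\lambda}$ with integer $k$ and $l\le80M$, against a signed measure $\mu$ with $\int C_1^{\,l}\,d|\mu|\le C$. This representation is exact if $r=3$. If $r=1$, its error is $O(e^{-3M^3})=O(n^{-3})$. Take $T[g]=\int T_{k,\lambda}\,d\mu$. ∎

Put $\tau=L^{-3C_2}$, and choose $A$ large in terms of $C_2$.

**Lemma 4 (Residuals).** *Fix an admissible $v$, and take expectations under $\vartheta=v+b+\Delta$. The following hold uniformly in $v$, $b$ and $a,a'\in\mathbb R^m$.*

*(i) The entries of $\psi$ and $J$ are at most $n^{o(1)}$ in modulus. Those of $E(\psi-J\Delta)$ are at most $n^{o(1)}(n^{-2}+\|\Delta\|_\infty^2)$.*

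*(ii) If $\|\Delta\|_\infty\le\tau/4$, then $Ea^\top\psi=Ea^\top\Lambda\Delta+o(m)\|a\|_m(\|\Delta\|_m+n^{-1})$.*

*(iii) If $\|\Delta\|_\infty\le n^{-1/4}$, then $Ea^\top Ja'$ and $Ea^\top\psi\psi^\top a'$ both equal $Ea^\top\Lambda a'+o(m)\|a\|_m\|a'\|_m$.*

*Proof.* Condition first on the responses in $F_0$. Lemma 3 bounds the entries of $\psi$ and $J$ by $m^C\exp(CML^{C_2})=n^{o(1)}$. The first two derivatives of their means in $\vartheta$ obey the same bound.

By (3), the independence of the folds and $\Gamma k_h(u)=0$, we have $E_{v+b}\Gamma R=O(n^{-2+o(1)})$. Also
$$
\partial_{\vartheta_j}E_\vartheta R=\phi(\vartheta_j)E_\vartheta(R|_{Y_j=1}-R|_{Y_j=0}).
$$
Hence, at $\vartheta=v+b$, both $E_\vartheta\psi$ and $E_\vartheta J-\nabla E_\vartheta\psi$ are $O(n^{-2+o(1)})$. Taylor's theorem proves (i).

Now let $\|\vartheta-u\|_\infty\le\tau$. Writing a derivative as a covariance with the score, we get $|\nabla E_\vartheta T[g]\cdot a'|\le CL^{C_2}\|a'\|_m$. Since $E_uT[g]=g(\hat b)+O(n^{-2})$,
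$$
\|T[g]-g(\hat b)\|_2\le\delta:=CL^{C_2}(m^{-1/2}+\|\vartheta-u\|_\infty),\qquad L^{C_2}\delta=o(1).
$$
Let $\bar a=\Gamma^\top a$. Then $\|\bar a\|_m\le C\|a\|_m$, $\bar a^\top\phi(u)=0$, and
$$
a^\top\psi=T_3[1]\Big(T_1[1]T_2[1]\,\bar a^\top\{Y-\Phi(u)\}-T_1[b-\hat b]\sum_j\bar a_jT_2[A_j]\Big).\tag{A.7}
$$
The means of these products factor over folds. Differentiate them in the direction $a'$. Every term in which the derivative falls on an auxiliary fold is $O(m\delta L^{C_2}\|a\|_m\|a'\|_m)$. Thus
$$
a^\top(\nabla E_\vartheta\psi)a'=a^\top\Lambda a'+o(m)\|a\|_m\|a'\|_m.\tag{A.8}
$$
From (A.7) and $\bar a^\top\phi(u)=0$ we also obtain
$$
\|a^\top\psi-\bar a^\top\{Y-\Phi(\vartheta)\}\|_2\le C\|a\|_m\big[\sqrt m\,\delta+m\{\delta^2+\|\Delta\|_\infty+(b-\hat b)^2\}\big].\tag{A.9}
$$
The variance of $\bar a^\top Y$ is $(1+o(1))a^\top\Lambda a$.

It remains to average over $F_0$. By monotonicity, $|\hat b-b|$ is at most $\|\Delta\|_\infty$ plus $C$ times the absolute mean of $Y_j-\Phi(\vartheta_j)$ over $F_0$. If $\|\Delta\|_\infty\le\tau/4$, then
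$$
P(|\hat b-b|>\tau/2)\le2\exp(-cm\tau^2/L).
$$
Since $m\ge ML^{A-2}$, this probability remains negligible after multiplication by $m^C\exp(CML^{C_2})$. On the complementary event, integrating (A.8) from $v+b$ to $\vartheta$ proves (ii).

For the first claim in (iii), use (A.8) at $v+b$, and note that $E_\vartheta J-E_{v+b}J=O(n^{-1/4+o(1)})$. For the second, $E(\hat b-b)^4\le CL^2/m^2$, so the right side of (A.9) is $o(\sqrt m)\|a\|_m$ in $L^2$. Polarization finishes the proof. ∎

**Lemma 5 (Information).** *For $f\in\mathcal F$ with $\|f-\xi_n\|_\infty\le\tau/4$, let $I^{(n)}(a,a')=m^{-1}E\{a(w_i)^\top\Lambda_ia'(w_i)\}$. Uniformly in such $f$ and in $a,a'\in\mathcal A$,*
$$
c\|a\|^2\le I^{(n)}(a,a)\le C\|a\|^2,\qquad |I^{(n)}(a,a')-I_r(a,a')|\le o(1)\|a\|\|a'\|_\infty .
$$
*Also $I_r(a)\ge c\|a\|^2$.*

*Proof.* The upper bound holds because $\Pi$ is a projection. We next show that
$$
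\inf_{b,\;k\in\mathcal K_3}\int\{a-(k/\phi)(\xi_0+b)\}^2dQ_0\ge c\|a\|^2\qquad(a\in\mathcal A).\tag{A.10}
$$
By (A.2) and analyticity, the Gram matrices of $(\phi,\Phi,1)(f+b)$ are uniformly nonsingular. The functions $(k/\phi)(\xi_0+b)$ of unit norm therefore form a compact set. It suffices to show that this set does not meet the closed subspace $\mathcal A$.

Suppose that one such function lies in $\mathcal A$. Compare two values of $x$ for which $x^\top\beta_0$ differs by some $\delta\ne0$. Then $(k/\phi)(t+\delta)-(k/\phi)(t)$ is constant on an interval, and hence on $\mathbb R$. So $k/\phi$ grows at most linearly. This forces $k(\pm\infty)=0$, so $k/\phi$ is constant. But $\mathcal A$ contains no nonzero constant. This proves (A.10), and with it the bound on $I_r$.

Condition on $Q_i$, and let $P_F$ be the empirical law of the covariates in $F$. If $g_b$ and $\partial_bg_b$ are bounded, Sobolev's inequality in $b$ gives
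$$
E\sup_b|(P_F-Q_i)(ag_b)|^2\le C\,Q_i(a^2)/m.\tag{A.11}
$$
Consider the event that the design is inadmissible, or that the empirical Gram matrix of $\mathcal K_r$, with weight $\sigma^{-2}$ or $\phi^{-2}$, differs from its mean by more than $m^{-1/4}$ for some $b$. By Lemma 1 and (A.11), this event has probability $o(1)$, even conditionally on any single $w_{ij}$. It therefore contributes only $o(1)\|a\|\|a'\|$.

Off this event,
$$
|F|^{-1}a^\top\Lambda a=\min_{k\in\mathcal K_r}P_F\frac{\{\phi(u)a-k(u)\}^2}{\sigma^2(u)}\ge c\min_{k\in\mathcal K_r}P_F\{a-(k/\phi)(u)\}^2 .
$$
The last minimum equals $P_Fa^2$ minus a quadratic form in at most three averages of the type in (A.11). Since $EP_Fa^2=Q_ia^2$, (A.10) and (A.11) give the lower bound on $I^{(n)}$.

For bounded $a'$, (A.11) applies to every average in the corresponding formula for $a^\top\Lambda a'$, including the one that involves $aa'$. So $P_F$ may be replaced by $Q_i$. The convergence follows because $|F|/m\to1$, $f\to\xi_0$, and $\hat b-b_i^\circ\to0$ in probability. ∎

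**Lemma 6 (Pilot).** *With probability tending to one,*
$$
\|\tilde\xi-\xi_n\|_\infty+|\tilde\theta-\theta_n|+\|\tilde\eta'-\eta_n'\|_\infty\le Cn^{-1/3}.
$$

*Proof.* Let $\mu_{ij}$ be the true success probabilities. In Step 1, divide a subject's criterion by $m$ and subtract $m^{-1}\sum_j(Y_{ij}-\mu_{ij})^2$. The supremum over $b$ of the cross term has mean $O(m^{-1/2})$, by the argument for (A.11). The remaining term is
$$
\min_b\,m^{-1}\sum_j[\mu_{ij}-\Phi\{f(w_{ij})+b\}]^2 .
$$
It vanishes at $f=\xi_n$. It is at least $c$ times the sample variance of $(f-\xi_n)(w_{ij})$, so its mean is at least $c\|f-\xi_n\|^2$.

The entropy bound for $C^s$ balls gives $\log|\mathcal N|\le C\varepsilon_n^{-1/s}=Cn\varepsilon_n^2$. By Hoeffding's inequality, the averaged criterion is uniformly within $n^{-c}$ of its mean, with probability tending to one. Hence $\|\check\xi-\xi_n\|=O_P(m^{-1/4})$, and (A.1) gives $\|\check\xi-\xi_n\|_\infty=O_P(m^{-1/6})$. With probability tending to one, the candidates in Step 2 are thus within $\tau/4$ of $\xi_n$, and they include the net point $f^*$ nearest to $\xi_n$.

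The summands of $\mathcal M(f,f')$ are bounded by $n^{o(1)}/\varepsilon_n$ and have variance at most $n^{o(1)}$. By Bernstein's inequality, all the $\mathcal M(f,f')$ are within $n^{o(1)}\varepsilon_n$ of their means, with probability tending to one. For every $f'$ and every candidate $f$, Lemmas 4(ii) and 5 give
$$
E\mathcal M(f^*,f')\le C\varepsilon_n,\qquad E\mathcal M(f,f^*)\ge c\|f-f^*\|-C\varepsilon_n .
$$
So $\|\tilde\xi-\xi_n\|\le n^{o(1)}\varepsilon_n$.

For $s\ge q+5$ we have $s(s-1)/\{(2s+1)(s+q/2)\}>1/3$. Hence (A.1) gives $\|\tilde\xi-\xi_n\|_{C^1}\le n^{-1/3}$. Comparing gradients at a point where $\eta_0'\ne0$ gives $\tilde\alpha=\alpha_n+O(n^{-1/3})$, with the sign fixed by the first coordinate. Comparing them along the line spanned by $\tilde\alpha$ gives the bound on $\tilde\eta'$. ∎

The last lemma drives the lower bound. It says that a statistic whose mean nearly vanishes for all subject effects is also insensitive to guessing and lapses.

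**Lemma 7 (Rigidity).** *Let $T:\{0,1\}^m\to[-1,1]$, and let $P(\mu)$ be its mean under independent responses with means $\mu$. For $v\in[-V,V]^m$, put $f(b)=P\{\Phi(v+b)\}$ and $\epsilon=\int_{\mathcal I}|f|$. For every $C_3$ there is a $C_4$, independent of $T$ and $v$, such that for large $m$, all $b$ and all $k\in\{\phi,\Phi,1-\Phi\}$,*
$$
\Big|\sum_jk(v_j+b)\,\partial_jP\{\Phi(v+b)\}\Big|\le e^{-C_3m}+\epsilon\,e^{C_4m^3\log m}.
$$

*Proof.* Let $N=(C_5m)^2$ for a large integer $C_5$, and let $R=6\sqrt N$.

*Step 1: from the interval to a disc.* For complex $\mu$ we have $|P(\mu)|\le\prod_j(1+2|\mu_j|)$. So $f$ is entire and $|f(\zeta)|\le e^{Cm(1+|\zeta|^2)}$. By expansion in Legendre polynomials, a polynomial $p$ of degree at most $D$ satisfies $\sup_{|\zeta|\le R}|p|\le(C_6R)^D\int_{\mathcal I}|p|$, with $C_6\ge1$.

Let $p$ be the Taylor polynomial of $f$ of degree $D$. Apply Cauchy's estimates on the circle of radius $2C_6(\bar b+1)R$. They bound $|f-p|$ by $e^{CmR^2}2^{-D}$ on $|\zeta|\le R$, and by $e^{CmR^2}(2C_6R)^{-D}$ on $\mathcal I$. Taking $D$ to be a large multiple of $mR^2$ gives
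$$
\sup_{|\zeta|\le R}|f(\zeta)|\le\epsilon_1:=\epsilon\,e^{Cm^3\log m}+e^{-mR^2}.\tag{A.12}
$$
The case $k=\phi$ concerns $f'(b)$, so it follows from Cauchy's estimate.

*Step 2: rescaling the probabilities.* Write
$$
\Phi(v_j+\zeta)=e^{-\zeta^2/2}g_j(\zeta),\qquad g_j(\zeta)=\int_{-\infty}^{v_j}e^{-x\zeta}\phi(x)\,dx .
$$
On the half-plane $\mathbb H=\{\operatorname{Re}\zeta\le\bar b+1\}$ we have $|g_j(\zeta)|\le Ce^{-V\operatorname{Re}\zeta}$. Fix $b$ and a complex $a$ with $|a-1|=1/2$. The function
$$
H(\zeta)=e^{mV\zeta}P\{ae^{-b^2/2}g(\zeta)\}
$$
is bounded by $C^m$ on $\mathbb H$, and $H(b)=e^{mVb}P\{a\Phi(v+b)\}$.

For $N\le l<2N$, let $\zeta_l=-(b^2-2\log a+4\pi\mathrm il)^{1/2}$. Then $e^{-\zeta_l^2/2}=ae^{-b^2/2}$, so $H(\zeta_l)=e^{mV\zeta_l}f(\zeta_l)$. Moreover,
$$
|\zeta_l|\le R,\qquad \operatorname{Re}\zeta_l\le-\sqrt N,\qquad |\zeta_l-\zeta_{l'}|\ge N^{-1/2}\quad(l\ne l').
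$$
In particular, $|H(\zeta_l)|\le\epsilon_1$ by (A.12).

Let $\zeta_l^*$ be the reflection of $\zeta_l$ in $\partial\mathbb H$. Let $\mathcal B(\zeta)=\prod_l(\zeta-\zeta_l)/(\zeta-\zeta_l^*)$ be the Blaschke product, and let $\mathcal B_l$ omit its $l$th factor. Then $|\mathcal B_l(\zeta_l)|\ge(c/N)^N$. At $b$, the squared modulus of each factor is
$$
1-\frac{4(\bar b+1-b)(\bar b+1-\operatorname{Re}\zeta_l)}{|b-\zeta_l^*|^2}\le1-\frac c{\sqrt N},
$$
so $|\mathcal B(b)|\le e^{-cC_5m}$.

The interpolant $H_0=\sum_lH(\zeta_l)\mathcal B_l/\mathcal B_l(\zeta_l)$ is bounded by $\epsilon_1(CN)^{N+1}$ on $\mathbb H$. The maximum principle for the bounded analytic function $(H-H_0)/\mathcal B$ gives
$$
|H(b)|\le C^me^{-cC_5m}+2\epsilon_1(CN)^{N+1}.
$$
The constants in the first term do not depend on $C_5$, and $N\log N=o(mR^2)$. For large $C_5$, we therefore obtain a bound of the required form for $P\{a\Phi(v+b)\}$.

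Cauchy's formula for the derivative at $a=1$ proves the case $k=\Phi$. The symmetry $(Y,v,b)\mapsto(1-Y,-v,-b)$ gives the case $k=1-\Phi$. ∎

### A.2 Proofs of Theorems

We first record that, for centred $h$,
$$
\|\dot\xi_0^\top t+h(z^\top\alpha_0)\|^2\ge c|t|^2+\|h\|_2^2.\tag{A.13}
$$
Indeed, the $z$-part of $\dot\xi_0^\top t$ is $\eta_0'(z^\top\alpha_0)\,z^\top a$ for some $a\perp\alpha_0$. By symmetry, it is orthogonal to all functions of $z^\top\alpha_0$. The same bound holds at $\tilde\xi$. With Lemma 5, it shows that $S_r$ is positive definite.

**Proof of Theorem 1.** Fix $t$ and $\epsilon$. Choose a smooth centred $h$ such that $\Delta=\dot\xi_0^\top t-h(z^\top\alpha_0)$ satisfies $I_r(\Delta)\le t^\top S_rt+\epsilon$. With $\delta=(nm)^{-1/2}$, take $\theta_n=\theta_0+\delta t$ and $\eta_n=\eta_0-\delta h$. Then $\xi_n=\xi_0+\delta\Delta+O(\delta^2)$.

Let $k_{Q,b}\in\mathcal K_r$ be the minimizer in (2) for $\Delta$. Its coefficients are bounded, since the Gram matrices are uniformly nonsingular. For one subject, put $v_j=\xi_0(w_j)$ and
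$$
\mathcal S=\sum_j\frac{\phi(v_j+b)\Delta(w_j)-k_{Q,b}(v_j+b)}{\sigma^2(v_j+b)}\{Y_j-\Phi(v_j+b)\}.
$$
Under the base model, $E\mathcal S^2=mI_r(\Delta)$ and $|\mathcal S|\le Cm$.

If $r=1$, write $k_{Q,b}=c_{Q,b}\phi$ and replace $b$ by $b-\delta c_{Q,b}$. Reveal $(Q,b)$ to the statistician. The likelihood ratio of a subject is then $1+\delta\mathcal S+o(\delta)$, uniformly.

If $r=3$, reveal only $Q$. Let $\pi$ be the law of $b$ given $Q$, and let $p_b(y)$ be the probability of the outcome $y$ under $v+b$. For fixed $(Q,w)$, consider the linear functional
$$
T\mapsto\int\sum_jk_{Q,b}(v_j+b)\,\partial_jP\{\Phi(v+b)\}\,\pi(db),
$$
where $P$ is the mean function of $T$. By Lemma 7, its modulus is at most
$$
Ce^{-C_3m}\|T\|_\infty+n^{o(1)}\int_{\mathcal I}|E_{v+b}T|\,db .
$$
The Hahn–Banach theorem therefore represents it as
$$
\sum_yT(y)\Big\{e(y)+\int_{\mathcal I}p_b(y)\varrho(b)\,db\Big\},\qquad \sum_y|e(y)|\le Ce^{-C_3m},\quad\|\varrho\|_\infty\le n^{o(1)}.
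$$
The functional vanishes at $T=1$, so $|\int\varrho|\le Ce^{-C_3m}$. After subtracting a constant from $\varrho$ and adjusting $e$, we may assume that $\int\varrho=0$, with bounds of the same form.

Give $b$ the conditional law $\pi(db)-\delta\varrho(b)\,db$ given $(Q,w)$. By Assumption 5 this is a probability law. It converges to $\pi$ in total variation, so Assumption 2 holds.

Expand the outcome probabilities to first order in $\delta$. The remainder is $O(\delta^2n^{o(1)})$. Every outcome has probability at least $c^m$, so for large $C_3$ the likelihood ratio of a subject is
$$
1+\delta\,E(\mathcal S\mid Y,Q,w)+o(\delta),
$$
uniformly.

In both cases the ratio is $1+U$, where $EU=0$, $\|U\|_\infty\to0$ and $nEU^2\le I_r(\Delta)+o(1)$. Along subsequences, the full log-likelihood ratio therefore converges to $N(-\varsigma^2/2,\varsigma^2)$ with $\varsigma^2\le I_r(\Delta)$. The Neyman–Pearson lemma proves (b).

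For (a), the $\chi^2$-divergence between the two experiments is at most $e^{I_r(\Delta)}-1+o(1)$. Let $Z$ be the limit of a regular estimator. By data processing and lower semicontinuity, the divergence of $Z+t$ from $Z$ is at most $e^{I_r(\Delta)}-1$. The Cauchy–Schwarz inequality gives
$$
(a^\top t)^2\le\operatorname{Var}(a^\top Z)\,(e^{I_r(\Delta)}-1).
$$
Scale $(t,\Delta)$ to zero, let $\epsilon\to0$, and take $t=S_r^{-1}a$. This yields $\operatorname{Var}(a^\top Z)\ge a^\top S_r^{-1}a$. ∎

**Proof of Theorem 2.** Condition on a pilot satisfying Lemma 6.

*Linearization.* Taylor expansion and spline approximation give a vector $\gamma^*$ with
$$
\xi_n-\tilde\xi=\dot{\tilde\xi}^\top(\theta_n-\tilde\theta)+\mathbf B^\top\gamma^*+O(n^{-2/3})
$$
uniformly. Put $\epsilon_i=\psi_i-J_i\{D_i(\theta_n-\tilde\theta)+B_i\gamma^*\}$. By Lemma 4(i), entrywise,
$$
E\epsilon_i=O(n^{-2/3+o(1)}),\qquad \epsilon_i-\psi_i=O(n^{-1/3+o(1)}).\tag{A.14}
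$$
For uniform $z$, the density of $z^\top\tilde\alpha$ is at least $cK^{-(q-1)/2}$ on half of each knot interval. Hence the rows of $X_i=(D_i,B_i)$ have norm at most $\zeta_n:=CK^{(q+1)/4}\le n^{1/6-c}$.

*The population instrument.* Let $H(a,a')=m^{-1}E\{a(w_i)^\top J_ia'(w_i)\}$. By Lemma 4(iii), $H(a,a')=I^{(n)}(a,a')+o(1)\|a\|\|a'\|$. So $H$ is bounded and coercive on $\mathcal A$. Let $G=\dot{\tilde\xi}-C_n^\top\mathbf B$ satisfy $H(G,\mathbf B)=0$. Then $\|C_n\|\le C$.

Let $G^*$ be the residual of $\dot\xi_0$ after $I_r$-projection onto the centred functions of $z^\top\alpha_0$. We claim that $G\to G^*$ in $\mathcal A$, and argue one coordinate at a time.

Given $\epsilon>0$, there are uniformly bounded functions $G^\epsilon$, each equal to $\dot{\tilde\xi}$ minus a centred spline, with $\|G^\epsilon-G^*\|\le\epsilon$ for large $n$. The difference $f=G-G^\epsilon$ is a centred spline, so Lemma 5 gives
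$$
c\|f\|^2\le H(f,f)=-H(G^\epsilon,f)\le|I_r(G^*,f)|+\{C\epsilon+o(1)\}\|f\| .
$$
The bounded functional $I_r(G^*,\cdot)$ vanishes on functions of $z^\top\alpha_0$. The spline $f$ is such a function composed with a rotation that tends to the identity. Rotations act strongly continuously on $L^2$, so $I_r(G^*,f)=o(\|f\|)$. The claim follows.

Write $G_i=D_i-B_iC_n$. Lemmas 4(iii) and 5 now give
$$
m^{-1}EG_i^\top J_iD_i\to S_r,\qquad m^{-1}EG_i^\top\psi_i\psi_i^\top G_i\to S_r.\tag{A.15}
$$

*The sample equations.* By Chebyshev's inequality, $(nm)^{-1}\sum_iX_i^\top J_iX_i$ is within $O_P(\zeta_n^2n^{-1/2+o(1)})$ of its mean. By (A.14) and the same inequality, $(nm)^{-1}\sum_iB_i^\top\epsilon_i=O_P(\zeta_nn^{-1/2+o(1)})$. Coercivity then gives
$$
\hat C-C_n=O_P(\zeta_n^2n^{-1/2+o(1)}),\qquad \hat\gamma(\theta_n)-\gamma^*=O_P(\zeta_nn^{-1/2+o(1)}).
$$
Since $\zeta_n^3\le n^{1/2-c}$ and $\sum_i\hat G_i^\top J_iB_i=0$,
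$$
\sum_ig_i(\theta_n)=\sum_i\hat G_i^\top\epsilon_i=\sum_iG_i^\top\epsilon_i+o_P(\sqrt n),\qquad
\max_i|g_i(\theta_n)-G_i^\top\psi_i|=o_P(1).
$$
The terms $G_i^\top\epsilon_i$ are independent and bounded by $n^{1/6}$. By (A.14), their means are $o(n^{-1/2})$. Lindeberg's theorem, Chebyshev's inequality and (A.15) yield
$$
\frac{\sum_ig_i(\theta_n)}{\sqrt{nm}}\Rightarrow N(0,S_r),\qquad
\frac{\sum_ig_i(\theta_n)g_i(\theta_n)^\top}{nm}\to_PS_r,\qquad
\max_i|g_i(\theta_n)|=o_P(\sqrt{nm}).\tag{A.16}
$$
The slope of the affine map $(nm)^{-1}\sum_ig_i(\theta)$ is $-(nm)^{-1}\sum_i\hat G_i^\top J_iD_i$, which converges in probability to $-S_r$. This proves the normal limit.

*The BEL statistic.* Each $g_i$ has slope $O_P(\zeta_n^2n^{o(1)})$, uniformly in $i$. The last two statements in (A.16) therefore hold uniformly over $|\theta-\theta_n|\le C/\sqrt{nm}$. Put $Z_n(\theta)=(nm)^{-1/2}\sum_ig_i(\theta)$. Uniformly for such $\theta$ and bounded $a$,
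$$
2\sum_i\log\{1+a^\top g_i(\theta)/\sqrt{nm}\}=2a^\top Z_n(\theta)-a^\top S_ra+o_P(1).
$$
The left side is concave in $a$, so its supremum is $Z_n(\theta)^\top S_r^{-1}Z_n(\theta)+o_P(1)$. Since $Z_n(\theta)=\sqrt{nm}\,S_r(\hat\theta-\theta)+o_P(1)$, the remaining claims follow. ∎

**Proof of Theorem 3.** Let $g=\dot\xi_0^\top t-h(z^\top\alpha_0)$ attain the infimum in (2) for $r=1$. Since $g-\xi_0$ is a function of $z^\top\alpha_0$, we have $I_1(g,\xi_0)=I_1(g)>0$. Let $\mu$ be the law of $\xi_0$ under $Q$, supported in $[-V,V]$, and let $\gamma(x)=E_Q(g\mid\xi_0=x)$. If $\gamma$ were constant for almost every $Q$, then $I_1(g,\xi_0)$ would vanish. So $\gamma$ is nonconstant with positive probability.

Suppose that $I_3(g)=I_1(g)$. Then, for almost every $(Q,b)$, the residual in (2) for $r=1$ is also orthogonal to $1-\Phi$ and $\Phi$. With $M_1=\phi/\Phi$ and $M_2=\phi/(1-\Phi)$, this gives
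$$
\int\gamma(x)M_1(x+b)\,d\mu\int M_2(x+b)\,d\mu=\int\gamma(x)M_2(x+b)\,d\mu\int M_1(x+b)\,d\mu\tag{A.17}
$$
for almost every $Q$ and all $b\in\mathcal I$.

The function $\Phi$ has infinitely many complex zeros $\zeta$, and their arguments tend to $\pm\pi/4$. Also $M_2(\zeta)\sim\zeta$ as $\zeta\to\infty$ in the right half-plane (Olver et al., 2010, §§7.12–7.13). The poles of $M_1$ are these zeros, with residue one, and the poles of $M_2$ are their negatives. So (A.17) continues analytically to the complement of the segments $\pm\zeta-[-V,V]$, which is connected.

Take a zero $\zeta$ of large modulus. Within bounded distance of $\zeta$ we have $\operatorname{Re}M_2>0$, so $|1-\Phi|$ is strictly decreasing along horizontal lines there. Hence no other segment meets $\zeta-[-V,V]$. Near this segment, the function
$$
\Theta(b)=\int\gamma(x)M_2(x+b)\,d\mu\Big/\int M_2(x+b)\,d\mu
$$
is analytic, and it equals $\int\gamma\,d\mu+o(1)$ as $|\zeta|\to\infty$.

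By (A.17), $\int\{\gamma(x)-\Theta(b)\}M_1(x+b)\,d\mu=0$ off the segment. Separating the pole of $M_1$ shows that the Cauchy transform
$$
\int\frac{\gamma(x)-\Theta(\zeta-x)}{x+b-\zeta}\,d\mu(x)
$$
extends analytically across the segment. It is then entire and vanishes at infinity, so it is identically zero. Hence $\gamma(x)=\Theta(\zeta-x)$ for $\mu$-almost every $x$. Letting $|\zeta|\to\infty$ shows that $\gamma$ is constant, which is a contradiction. Therefore
$$
t^\top S_3t\le I_3(g)<I_1(g)=t^\top S_1t .
$$

For the second claim, the Wronskian of $(1,\Phi,\phi)$ is $-\phi^2$, which never vanishes. So there is a $k\in\mathcal K_3$ with $x\phi(x+b)-k(x+b)=O(x^3)$, uniformly in $b$. Thus $t^\top S_3t\le I_3(\xi_0)=O(\epsilon^6)$. On the other hand, $I_1(f)\ge c\operatorname{Var}_{Q_0}f$ uniformly in small $\epsilon$, so $t^\top S_1t\ge c|\beta_0|^2\ge c\epsilon^2$. ∎
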